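# Decentralized Gradient Descent over Noisy Links: Information Limits and Zeroth-Order Budget Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** When both links and gradients are noisy, decentralized gradient descent (DGD) reaches root mean squared error $\varepsilon$ with a budget of order $\varepsilon^{-4}$. We determine how far this budget can be reduced by changing the stepsizes and post-processing the received signals. The stepsizes may be any real sequences that are shared by the agents and fixed before the run. Each agent may output any function of its own objective and of everything it has observed. We consider $\mu$-strongly convex, $L$-smooth objectives, with $L>\mu$, whose first $p$ derivatives are Lipschitz. If both noise levels are positive and the dimension is at least four, the optimal worst-case budget is $\Theta(\varepsilon^{-2-2/p})$ as $\varepsilon\to0$, on every fixed connected network of two or more agents. Thus $\varepsilon^{-4}$ cannot be improved under the standard assumptions, whereas Lipschitz Hessians lower the budget to exactly order $\varepsilon^{-3}$. These are the exponents of optimization from noisy function values, although every agent computes gradients. The lower bound is information-theoretic, and it is attained by $p$ stages of DGD followed by Richardson extrapolation.

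## I. Introduction

Sensor networks, vehicle fleets and edge learning systems often need to fit one model to data that stay on separate devices. With $N$ agents, the task is to find
$$
x^\star=\arg\min_{x\in\mathbb R^d}\frac1N\sum_{i=1}^N f_i(x), \tag{P}
$$
where $f_i$ is private to agent $i$. In decentralized gradient descent (DGD) [2], each agent repeatedly mixes its estimate with those of its neighbors and takes a local gradient step.

Michelusi [1] studied the budget that DGD spends to reach root mean squared error (RMSE) $\varepsilon$ when both operations are noisy. At high accuracy, his bound is dominated by a term proportional to $\sigma_{\rm c}^2\,\mathrm{DNR}/\varepsilon^4$. Here $\sigma_{\rm c}^2$ is the communication-noise variance, and the gradient-Diversity-to-Network-connectivity Ratio (DNR) measures heterogeneity relative to the spectral gap.

That term comes from optimizing an upper bound on the error of the last iterate. A different schedule might do better. Moreover, an agent receives many signals during a run, and processing them costs nothing in this budget model. We therefore ask how much the messages of DGD reveal about $x^\star$, under the best schedule and the best use of those messages.

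### A. Related Work

For strongly convex objectives and noisy or quantized links, DGD with two diminishing stepsizes has RMSE of order $t^{-1/4}$, or nearly so [3]–[7]. The budget bounds of [1] have the same exponent. Nested methods vary the numbers of consensus and gradient steps [8], also under inexact communication [9]. *These are guarantees for particular schedules and outputs, and they do not limit what other choices can achieve.*

The fixed point of DGD is biased by heterogeneity. Richardson extrapolation has been used to cancel the leading bias of stochastic gradient descent (SGD) [11] and of federated averaging [12]. Versini, Mangold and Dieuleveut [13] applied it to decentralized SGD over exact links. *Our upper bound takes this idea to arbitrary order and accounts for link noise.*

The lower bounds in [14] and [15] concern exact links. They apply to the iterates of decentralized SGD and to linear-span methods, respectively. Over noisy links, Zhao and Liu [10] obtain RMSE $\mathcal O(t^{-1/2})$ with a gradient-tracking method that transmits rescaled differences and evaluates each gradient sample at two points. *Our lower bound concerns the messages of DGD, and does not apply to methods that transmit other signals.*

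The exponents we find are familiar from the Kiefer–Wolfowitz problem of minimizing a function from noisy values [16]. There, higher smoothness improves the rate [17], and the optimal rates were established by Chen [18] and by Polyak and Tsybakov [19]. Like those lower bounds, ours uses a small perturbation near the optimum. Their argument does not apply directly, because an agent running DGD queries the gradient of the perturbation and then transmits a state that depends on the answer.

We handle this with two further ideas from elsewhere. One is to absorb a drift into a change of variables, as in Zvonkin's transformation [22]. The other is to couple two trajectories by shifting their noise, as in asymptotic coupling [20] and privacy amplification by iteration [21].

### B. Contributions

- We prove a budget lower bound of order $\varepsilon^{-2-2/p}$ for objectives with $p$ Lipschitz derivatives (Theorem 1). It requires $d\ge4$, $L>\mu$ and positive noise levels. It covers every connected network, every output rule, and every common schedule fixed in advance, including consensus-only rounds, long steps and negative steps.
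- We identify the mechanism. For a suitable perturbation of one objective, the information that reaches the other agents per iteration scales with its squared height, rather than its squared slope (Lemma 3).
- We attain the exponent with a $p$-stage schedule and a linear output rule (Theorem 2). For $p\ge2$, this improves the $\varepsilon^{-4}$ budget of [1] by a power of $\varepsilon$.

Sec. II states the model. Sec. III constructs the hard instances and bounds the information they release. Sec. IV gives the budget bounds, and Sec. V concludes. Proofs are in the Appendix.

### C. Notation

Stacked vectors and matrices are in bold, and $\otimes$ is the Kronecker product. The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced operator norm, and $\|\cdot\|_F$ is the Frobenius norm. We write $x_+=\max\{x,0\}$, $\mathbb 1\{\cdot\}$ for an indicator, and $\mathrm{KL}$ for the Kullback–Leibler divergence. An unsubscripted $C$ is an absolute constant that may change between occurrences.

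## II. System Model and Budget Formulation

We use the recursion and costs of [1]. At iteration $t$, agent $i$ can acquire the signals
$$
y_{i,t}=\sum_{k=1}^N w_{ik}x_{k,t}+\epsilon_{{\rm c},i,t},\qquad
g_{i,t}=\nabla f_i(x_{i,t})+\epsilon_{{\rm g},i,t}. \tag{1}
$$
Starting from a common point $x_{i,0}=x_{\rm init}$, it updates
$$
x_{i,t+1}=(1-\gamma_t)x_{i,t}+\gamma_t y_{i,t}-\eta_t g_{i,t}. \tag{2}
$$
A *schedule* is a deterministic sequence $(\gamma_t,\eta_t)\in\mathbb R^2\setminus\{(0,0)\}$, $0\le t<T$. The cost $b_t>0$ of an iteration depends on its mode:

- **Local SGD** ($\gamma_t=0$): only $g_{i,t}$ is acquired, at cost $b_{\rm g}$.
- **Consensus** ($\eta_t=0$): only $y_{i,t}$ is acquired, at cost $b_{\rm c}$.
- **Full DGD** ($\gamma_t\eta_t\neq0$): both are acquired, at cost $b_{\rm dgd}\ge\max\{b_{\rm c},b_{\rm g}\}$.

The *record* of agent $i$ is the list of all signals it has acquired, which determines all its iterates. An *output rule* returns an estimate $\hat x_i$ that is a measurable function of this record and may depend in any way on $f_i$. The rule used in [1] is $\hat x_i=x_{i,T}$.

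### A. Assumptions

Write $\mathbf x^\star=\mathbf 1\otimes x^\star$ and $f(\mathbf x)=\sum_i f_i(x_i)$. Fix an integer $p\ge1$ and constants $0<\mu\le L$, $\zeta>0$, $\overline E_0>0$ and $0<\ell\le\zeta/L$.

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex and $p$ times differentiable, with
$$
\|\nabla^kf_i(x)-\nabla^kf_i(x')\|\le L\ell^{1-k}\|x-x'\|,\qquad k=1,\dots,p. \tag{3}
$$
Moreover, $\|\nabla f(\mathbf x^\star)\|\le\zeta$ and $\|\mathbf x_0-\mathbf x^\star\|\le\overline E_0$.

For $p=1$, condition (3) is the $L$-smoothness assumed in [1], and $\ell$ plays no role. For $p\geq2$, any finite Lipschitz constants of the higher derivatives are covered by taking $\ell$ small enough.

**Assumption 2.** We have $N\ge2$. The matrix $\mathbf W=[w_{ik}]$ is symmetric, nonnegative and doubly stochastic, and its graph is connected.

**Assumption 3.** Conditionally on the $\sigma$-field $\mathcal F_t$ generated by the noises before iteration $t$, the stacked noises $\boldsymbol\epsilon_{{\rm c},t}$ and $\boldsymbol\epsilon_{{\rm g},t}$ have mean zero. Their conditional mean squared norms are at most $\sigma_{\rm c}^2>0$ and $\sigma_{\rm g}^2>0$, respectively.

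### B. Definitions

Let $\kappa=L/\mu$ and $\mathbf M=\mathbf I-\mathbf W$. Denote the smallest positive eigenvalue of $\mathbf M$ by $\rho$ and the largest by $\Lambda$, so that $0<\rho\le\Lambda\le2$. The DNR and the Gradient-to-Communication-noise Ratio (GCR) of [1], evaluated at the heterogeneity bound $\zeta$, are
$$
\mathrm{DNR}=\Big(\frac{2\kappa\zeta}{(L+\mu)\rho}\Big)^2,\qquad
\mathrm{GCR}=\frac{4\sigma_{\rm g}^2}{(L+\mu)^2\sigma_{\rm c}^2}. \tag{4}
$$

The *optimal budget* $B_p(\varepsilon)$ is the infimum of $\sum_{t<T}b_t$ over schedules and output rules that guarantee
$$
\mathbb E\sum_{i=1}^N\|\hat x_i-x^\star\|^2\le\varepsilon^2 \tag{5}
$$
for all objectives and noises satisfying Assumptions 1 and 3. The design may depend on $\varepsilon$, $\mathbf W$, $x_{\rm init}$ and all the constants above. We compare $B_p(\varepsilon)$ with
$$
\mathsf T_p(\varepsilon)=\frac{\sigma_{\rm c}^2\,\mathrm{DNR}}{\ell^{2-2/p}\,\varepsilon^{2+2/p}}. \tag{6}
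$$
In particular, $\mathsf T_1(\varepsilon)=\sigma_{\rm c}^2\mathrm{DNR}/\varepsilon^4$.

## III. Single-Agent Information Analysis

Throughout this section, $d\ge4$ and $L>\mu$. We perturb the objective of one agent and bound what all the other agents together can learn about the change.

### A. Two mirror-image instances

Place the origin at any point such that $\sqrt N\|x_{\rm init}\|<\overline E_0$. Choose orthonormal axes with $e_1,e_2\perp x_{\rm init}$. Let $\mathbf M\mathbf u=\rho\mathbf u$, scaled so that $u_j=\max_i|u_i|=1$ for some agent $j$. Set
$$
m=\frac{L+\mu}2,\qquad a=\frac{\zeta}{2m\sqrt N}.
$$

The *reference instance* has objectives $\frac m2\|x-au_ie_1\|^2$. Its optimum is the origin, because $\sum_iu_i=0$. In the first four coordinates, all noise entries are independent centered Gaussians, with variance $\sigma_{\rm c}^2/(4N)$ for links and $\sigma_{\rm g}^2/(4N)$ for gradients. The remaining coordinates are noiseless and will not be perturbed. They carry no information, so we omit them and work in $\mathbb R^4$.

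We measure lengths in units of $a$ and objective values in units of $ma^2$, and rename $m\eta_t$ as $\eta_t$. Equations (1)–(2) keep their form. The reference objectives and the standard deviations of the noise entries become
$$
f_i^0(x)=\tfrac12\|x-u_ie_1\|^2,\qquad s_{\rm c}=\frac{m\sigma_{\rm c}}{\zeta},\qquad s_{\rm g}=\frac{\sigma_{\rm g}}{\zeta}. \tag{7}
$$

Let $\chi(z)$ be the product of $(e_1^\top z)(e_2^\top z)$ and a fixed smooth radial cutoff. The cutoff equals one for $\|z\|\le1/2$ and is supported in the open unit ball. For $0<\theta\le h\le1$, define
$$
\psi(z)=\theta h\,(\nabla\chi)(z/h),\qquad
\varphi(z)=\psi(z)^\top(z-e_1)-2\theta h^2\chi(z/h). \tag{8}
$$
Both vanish outside $\mathcal B=\{\|z\|\le h\}$. Since the Jacobian $\nabla\psi$ is symmetric,
$$
\nabla\psi(z)(z-e_1)=\psi(z)+\nabla\varphi(z). \tag{9}
$$
It follows from (8) and (9) that, with $C_k$ depending only on $k\ge0$,
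$$
\|\nabla^k\psi\|\le C_k\theta h^{1-k},\qquad \|\nabla^{k+1}\varphi\|\le C_k\theta h^{-k}. \tag{10}
$$

The instances $f^+$ and $f^-$ replace $f_j^0$ by $f_j^0+\varphi$ and $f_j^0-\varphi$, respectively, and leave everything else unchanged. The reflection $e_2\mapsto-e_2$ exchanges them and fixes $x_{\rm init}$.

**Lemma 1.** *There is $c_0\in(0,1]$, depending only on $p$ and $\kappa$, with the following property. Suppose that*
$$
0<h\le\min\{1,\ell/a\},\qquad \theta=c_0h^p(a/\ell)^{p-1}. \tag{11}
$$
*Then $\theta\le h$, and in the original units the optimum of $f^\pm$ is $\pm a\theta e_2/N$. Both instances satisfy Assumption 1 once $\theta$ is small enough.*

*Proof.* See Appendix A.

Identity (9) is the reason for this construction. If $\dot z=-\nabla f_j^0(z)$, then $\tilde z=z+\psi(z)$ satisfies $\dot{\tilde z}=-\nabla f_j^0(\tilde z)-\nabla\varphi(z)$. To first order in $\theta$, the perturbation therefore displaces a gradient trajectory by $\psi$. This displacement has size $\mathcal O(\theta h)$ inside $\mathcal B$ and disappears on exit.

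### B. Visits to the perturbed region

Noise and finite stepsizes make this cancellation imperfect. To control the resulting errors, define
$$
\begin{aligned}
\tau_t^2&=\gamma_t^2s_{\rm c}^2+\eta_t^2s_{\rm g}^2,&
\omega_t^2&=\frac{\Lambda^2}{s_{\rm c}^2}\mathbb 1\{\gamma_t\ne0\}+\frac1{s_{\rm g}^2}\mathbb 1\{\eta_t\ne0\},\\
\pi_t&=\min\{1,\tau_t^2/h^2\},&
\Omega&=1+h^2\sum_{t<T}\omega_t^2 .
\end{aligned} \tag{12}
$$
Here $\tau_t^2>0$ is the variance injected per coordinate, and $\pi_t$ compares it with the size of $\mathcal B$. The weight $\omega_t$ depends only on the operating mode. Write $z_t=x_{j,t}$.

**Lemma 2.** *Under the reference instance and any schedule, $z_t$ is Gaussian with covariance $v_t\mathbf I_4$ for some $v_t\ge0$. With $U_t=h^2/(h^2+v_t)$,*
$$
\mathbb P(z_t\in\mathcal B)\le CU_t^2,\qquad \sum_{t<T}\pi_t\,(U_t^2+U_{t+1}^2)\le12\,\Omega. \tag{13}
$$

*Proof.* See Appendix B.

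Informally, noise keeps expelling agent $j$ from $\mathcal B$, and each return takes order $h^{-2}$ iterations on average. The exponent two in $U_t^2$ is where we use four dimensions.

### C. Information available to the other agents

Let $P_0$, $P_+$ and $P_-$ be the joint laws of the records of all agents $i\ne j$ under the three instances.

**Lemma 3.** *Suppose that $0<\theta\le h\le1$ and $h^2(\Lambda^2s_{\rm c}^{-2}+s_{\rm g}^{-2})\le1/4$. For every schedule,*
$$
\mathrm{KL}(P_0\|P_\pm)\le C(1+s_{\rm g}^{-4})\Big(\theta^2+(\theta h)^2\sum_{t<T}\omega_t^2\Big). \tag{14}
$$

*Proof.* See Appendix C.

The perturbation has slope of order $\theta$ and height of order $\theta h$. At fixed noise levels, the information it generates compares as follows:

1. A noisy gradient at the optimum carries order $\theta^2$.
2. A noisy function value carries at most order $(\theta h)^2$.
3. Apart from a single additive $\mathcal O(\theta^2)$, DGD delivers at most order $(\theta h)^2$ per iteration to the rest of the network.

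## IV. Budget Complexity

We now return to the original units. "Sufficiently small $\varepsilon$" means below a threshold that depends on the model parameters, but not on the schedule or output rule.

### A. Lower bound for all schedules and output rules

**Theorem 1.** *Let Assumption 2 hold, with $d\ge4$, $L>\mu$ and $\sigma_{\rm c},\sigma_{\rm g}>0$. There is $c>0$, depending only on $p$, $\kappa$ and $N$, such that for all sufficiently small $\varepsilon$,*
$$
B_p(\varepsilon)\ge c\,\min\Big\{1,\frac{\sigma_{\rm g}}{\zeta}\Big\}^4
\min\Big\{b_{\rm c}\frac{\rho^2}{\Lambda^2},\ b_{\rm g}\,\rho^2\,\mathrm{GCR}\Big\}\,\mathsf T_p(\varepsilon). \tag{15}
$$
*For each such $\varepsilon$, this budget is already necessary to satisfy (5) on one pair $f^+,f^-$ with independent Gaussian noises.*

*Proof.* See Appendix D.

**Remark 1 (Tuning to the instance).** The two instances have identical heterogeneity and initial error, so knowing these quantities exactly does not help. Suppose also that the output is a fixed affine combination of an agent's iterates. By reflection symmetry, its RMSE is then the same on both instances. For such outputs, (15) therefore holds on the single instance $f^+$, even if the schedule and weights are tuned to it. This includes the last-iterate budget problem of [1].

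### B. Upper bound by multi-stage extrapolation

When $\eta_t/\gamma_t=r>0$, recursion (2) is SGD on
$$
\Gamma_r(\mathbf x)=f(\mathbf x)+\frac1{2r}\mathbf x^\top(\mathbf M\otimes\mathbf I_d)\mathbf x,
$$
with gradient noise $\boldsymbol\epsilon_{{\rm g},t}-\boldsymbol\epsilon_{{\rm c},t}/r$. Let $\bar{\mathbf x}(r)$ be the minimizer of $\Gamma_r$. Decreasing $r$ reduces the bias of $\bar{\mathbf x}(r)$ but amplifies the link noise. Extrapolation permits a larger $r$ at the same accuracy.

We run $p$ consecutive stages of $T_0$ Full-DGD iterations. Iteration $t=0,\dots,T_0-1$ of stage $k$ uses
$$
\eta=\frac1{\mu(t+t_0+1)},\qquad \gamma=\frac{\eta}{kr},\qquad\text{where } t_0=\frac{L+2/r}{\mu}. \tag{16}
$$
Thus $0<\gamma\le1/2$ and $0<\eta\le1/L$. Each agent combines its own end-of-stage iterates:
$$
\hat x_i=\sum_{k=1}^p(-1)^{k-1}\binom pk x_{i,kT_0}. \tag{17}
$$

**Lemma 4.** *Under Assumptions 1–2, let $r=\rho\ell s/\zeta$ with $0<ps\le1/(8\kappa)$. Then $\|\bar{\mathbf x}(kr)-\mathbf x^\star\|\le\ell$ for $1\le k\le p$, and*
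$$
\Big\|\sum_{k=1}^p(-1)^{k-1}\binom pk\bar{\mathbf x}(kr)-\mathbf x^\star\Big\|\le K_1\ell s^p, \tag{18}
$$
*where $K_1>0$ depends only on $p$ and $\kappa$.*

*Proof.* See Appendix E.

**Theorem 2.** *Let Assumptions 1–3 hold, in any dimension. For sufficiently small $\varepsilon$, one can choose $r$ and $T_0$ from the model parameters so that (16)–(17) satisfy (5). The resulting budget gives*
$$
B_p(\varepsilon)\le K_2\,b_{\rm dgd}\,\mathsf T_p(\varepsilon), \tag{19}
$$
*where $K_2$ depends only on $p$ and $\kappa$.*

*Proof.* See Appendix F.

### C. The optimal exponent

**Corollary 1.** *Under the hypotheses of Theorem 1, with all other parameters fixed,*
$$
\boxed{B_p(\varepsilon)=\Theta\big(\varepsilon^{-2-2/p}\big)\quad\text{as }\varepsilon\to0.}
$$

| Highest Lipschitz derivative | Bound of [1] | Optimal budget |
|---|---|---|
| Gradient ($p=1$) | $\mathcal O(\varepsilon^{-4})$ | $\Theta(\varepsilon^{-4})$ |
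| Hessian ($p=2$) | $\mathcal O(\varepsilon^{-4})$ | $\Theta(\varepsilon^{-3})$ |
| Third derivative ($p=3$) | $\mathcal O(\varepsilon^{-4})$ | $\Theta(\varepsilon^{-8/3})$ |

**Remark 2 (Dependence on the DNR).** Suppose that $\sigma_{\rm g}\ge\zeta$ and $b_{\rm g}\Lambda^2\mathrm{GCR}\ge b_{\rm c}$. Suppose also that $\Lambda=\rho$, as for any two-agent network or for $\mathbf W=(1-\rho)\mathbf I+\rho\mathbf 1\mathbf 1^\top/N$. Then (15) and (19) differ by a factor depending only on $p$, $\kappa$, $N$ and $b_{\rm dgd}/b_{\rm c}$. In this setting, the dependence of (6) on $\sigma_{\rm c}$, $\ell$ and the DNR is also optimal.

## V. Concluding Remarks

Under the hypotheses of Theorem 1, the best worst-case budget obtainable from the messages of DGD has the exponent of zeroth-order optimization. Post-processing helps when the objectives have additional smoothness. No output rule achieves a better exponent than a linear combination of $p$ iterates.

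The lower bound does not cover dimensions below four, exact gradients, agent-specific stepsizes, or schedules that react to the observed signals. We have also not determined the optimal dependence on $\kappa$ and $N$.

## Appendix A: Proof of Lemma 1

By (11), $\theta=c_0h(ah/\ell)^{p-1}\le h$. In the original units the perturbation is $ma^2\varphi(x/a)$. For $1\le k\le p$, (10) bounds its derivative of order $k+1$ by
$$
C_kma^{1-k}\theta h^{-k}=C_kc_0m\,\ell^{1-k}(ah/\ell)^{p-k}\le C_kc_0m\,\ell^{1-k}.
$$
Choose $c_0\le1$ so that $C_kc_0m\le(L-\mu)/2$ for all these $k$. The Hessians then have spectrum in $[\mu,L]$, and (3) holds.

Now use normalized units. For $\|z\|\le h/2$, (8) gives $\varphi(z)=-\theta e_2^\top z$. On this ball, $\sum_i\nabla f_i^\pm(z)=Nz\mp\theta e_2$. The zero $\pm\theta e_2/N$ lies in the ball, so it is the optimum.

At this point, the stacked gradient has norm at most $\|\mathbf u\|+\theta\le2\sqrt N$. In the original units, this is at most $2ma\sqrt N=\zeta$. Finally, the initialization bound holds for small $\theta$ because it holds strictly at $\theta=0$. ∎

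## Appendix B: Proof of Lemma 2

**Step 1: Law of the iterates.** Under the reference instance,
$$
\mathbf x_{t+1}=(\mathbf A_t\otimes\mathbf I_4)\mathbf x_t+\eta_t\,\mathbf u\otimes e_1+\tau_t\boldsymbol\xi_t,\qquad
\mathbf A_t=(1-\eta_t)\mathbf I-\gamma_t\mathbf M,
$$
where $\boldsymbol\xi_t$ is standard Gaussian and independent of $\mathcal F_t$. Hence all iterates and noises are jointly Gaussian.

The mean of $\mathbf x_t$ lies in the span of $\mathbf 1\otimes x_{\rm init}$ and $\mathbf u\otimes e_1$. Its covariance is $\boldsymbol\Sigma_t\otimes\mathbf I_4$, where $\boldsymbol\Sigma_0=\mathbf 0$ and $\boldsymbol\Sigma_{t+1}=\mathbf A_t^2\boldsymbol\Sigma_t+\tau_t^2\mathbf I$. Each $\boldsymbol\Sigma_t$ is a positive semidefinite polynomial in $\mathbf M$, and $v_t=(\boldsymbol\Sigma_t)_{jj}$.

The Cauchy–Schwarz inequality gives
$$
\Lambda|\gamma_t|+|\eta_t|\le\omega_t\tau_t. \tag{20}
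$$
Thus every eigenvalue of $\mathbf A_t$ is within $\omega_t\tau_t$ of one. Since $\mathbf A_t$ and $\boldsymbol\Sigma_t$ commute,
$$
v_{t+1}\ge(1-\omega_t\tau_t)_+^2v_t+\tau_t^2. \tag{21}
$$

For later use, define $n_t$ and $V_t$ by
$$
n_t=\sum_iM_{ji}x_{i,t}=\rho\,e_1e_1^\top z_t+\Lambda V_t. \tag{22}
$$
We have $\mathbb EV_t=0$, because $\mathbf M\mathbf 1=\mathbf 0$, $\mathbf M\mathbf u=\rho\mathbf u$ and $e_1\perp x_{\rm init}$. The first coordinate of $\Lambda V_t$ has variance $((\mathbf M-\rho\mathbf I)^2\boldsymbol\Sigma_t)_{jj}$, and the others have variance $(\mathbf M^2\boldsymbol\Sigma_t)_{jj}$. Each is at most $\Lambda^2v_t$, so $\mathbb E\|V_t\|^2\le4v_t$.

**Step 2: A small-ball estimate.** Let $V,Z\in\mathbb R^4$ be jointly Gaussian, with $\mathbb EV=0$ and $\operatorname{Cov}(Z)=v\mathbf I_4$. Put $U=h^2/(h^2+v)$. We claim that
$$
\mathbb E\big[\|V\|^k\mathbb 1\{Z\in\mathcal B\}\big]\le C\,(\mathbb E\|V\|^2)^{k/2}\,U^2,\qquad k\in\{0,2,4\}. \tag{23}
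$$
If $v\le h^2$, then $U\ge1/2$, and the claim follows by dropping the indicator.

Otherwise, let $G=(Z-\mathbb EZ)/\sqrt v$. Write $V=\mathbf AG+V'$, with $V'$ centered Gaussian and independent of $G$. Since $\|\mathbf A\|_F^2+\mathbb E\|V'\|^2=\mathbb E\|V\|^2$,
$$
\mathbb E[\|V\|^k\mid G]\le C(\mathbb E\|V\|^2)^{k/2}(1+\|G\|^4).
$$
The function $(1+\|g\|^4)e^{-\|g\|^2/2}$ is bounded. The event $Z\in\mathcal B$ confines $G$ to a ball of volume at most $Ch^4/v^2\le4CU^2$. This proves (23). Its case $k=0$ is the first part of (13).

**Step 3: A potential argument.** Fix $t$ and put
$$
\bar v=(1-\omega_t\tau_t)_+^2v_t+\tau_t^2/2,\qquad \bar U=\min\{1,\ U_t+2h^2\omega_t^2\}.
$$
If $v_t>0$, Cauchy–Schwarz yields
$$
1\le\big((1-\omega_t\tau_t)_++\omega_t\tau_t\big)^2\le\bar v\,(v_t^{-1}+2\omega_t^2).
$$
On $[0,\infty)$, the map $x\mapsto h^2x/(1+h^2x)$ is increasing with slope at most $h^2$. Hence $h^2/(h^2+\bar v)\le\bar U$. This also holds if $v_t=0$, since then $\bar U=1$.

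By (21), $v_{t+1}\ge\bar v+\tau_t^2/2$, so $U_{t+1}^{-1}\ge\bar U^{-1}+\pi_t/2$. Using $\pi_t\bar U\le1$, we obtain
$$
U_{t+1}\le\frac{\bar U}{1+\pi_t\bar U/2}\le\bar U-\frac{\pi_t\bar U^2}{3}.
$$
Both $U_t$ and $U_{t+1}$ are at most $\bar U$. Therefore
$$
\pi_t(U_t^2+U_{t+1}^2)\le2\pi_t\bar U^2\le6\,(U_t-U_{t+1}+2h^2\omega_t^2).
$$
Summing over $t$ completes the proof. ∎

## Appendix C: Proof of Lemma 3

We treat $f^+$. For $f^-$, change the signs of $\psi$ and $\varphi$. We will construct predictable noise shifts under which a run on $f^+$ reproduces exactly the records of the agents $i\neq j$ in the reference run. All expectations refer to the reference run.

Since $v_tU_t\le h^2$, (23) gives
$$
\mathbb E\big[\|V_t\|^k\mathbb 1\{z_t\in\mathcal B\}\big]\le Ch^k,\qquad k\in\{2,4\}. \tag{24}
$$
If $\omega_t\tau_t\le1/2$, then $v_t\le4v_{t+1}$ by (21). In that case, (24) also holds with the indicator $\mathbb 1\{z_{t+1}\in\mathcal B\}$.

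**Step 1: The offset of agent $j$.** Set $\delta_0=0$ and
$$
q_t=\delta_t-\psi(z_t),\qquad
\delta_{t+1}=(1-\pi_t)q_t+\mathbb E[\psi(z_{t+1})\mid\mathcal F_t]. \tag{25}
$$
Then $q_{t+1}=(1-\pi_t)q_t-Y_t$, where $Y_t=\psi(z_{t+1})-\mathbb E[\psi(z_{t+1})\mid\mathcal F_t]$ has conditional mean zero.

The Gaussian Poincaré inequality [23, Th. 3.20] states that $\operatorname{Var}F(\xi)\le\mathbb E\|\nabla F(\xi)\|^2$ for continuously differentiable $F$ and standard Gaussian $\xi$. Apply it to each coordinate of $\psi(z_{t+1})$, conditionally on $\mathcal F_t$. Bounding the variance also by the second moment, and using (10) and (13), we get
$$
\mathbb E\|Y_t\|^2\le\min\big\{\tau_t^2\,\mathbb E\|\nabla\psi(z_{t+1})\|_F^2,\ \mathbb E\|\psi(z_{t+1})\|^2\big\}\le C\theta^2h^2\pi_tU_{t+1}^2.
$$
Consequently,
$$
\mathbb E\|q_{t+1}\|^2\le(1-\pi_t)\mathbb E\|q_t\|^2+C\theta^2h^2\pi_tU_{t+1}^2 .
$$
We have $\|q_0\|\le C\theta h$ and $U_{t+1}\le1$. Induction gives the first bound below, and summation with (13) gives the second:
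$$
\mathbb E\|q_t\|^2+\mathbb E\|\delta_t\|^2\le C\theta^2h^2,\qquad
\sum_{t<T}\pi_t\,\mathbb E\|q_t\|^2\le C\theta^2h^2\Omega. \tag{26}
$$

**Step 2: The discretization remainder.** Let $\xi_t$ be block $j$ of $\boldsymbol\xi_t$. Write
$$
D_t=z_{t+1}-z_t=\Delta_t+\tau_t\xi_t,\qquad \Delta_t=-\gamma_tn_t-\eta_t(z_t-e_1).
$$
By (20), (22) and $|\eta_t|\le\tau_t/s_{\rm g}$,
$$
\|\Delta_t\|\le\omega_t\tau_t(\|V_t\|+\|z_t\|)+\tau_t/s_{\rm g}. \tag{27}
$$
Define
$$
R_t=\mathbb E\big[\psi(z_{t+1})-\psi(z_t)-\nabla\psi(z_t)D_t\ \big|\ \mathcal F_t\big]. \tag{28}
$$
We claim that
$$
\frac{\mathbb E\|R_t\|^2}{\tau_t^2}\le C\theta^2\Big[h^2\omega_t^2+(1+s_{\rm g}^{-4})\,\pi_t(U_t^2+U_{t+1}^2)\Big]. \tag{29}
$$

*Case $\tau_t>h$.* Here $\pi_t=1$. Bound the three terms of (28) separately, using $\mathbb E[D_t\mid\mathcal F_t]=\Delta_t$:
$$
\mathbb E\|R_t\|^2\le C\theta^2\Big[h^2(U_t^2+U_{t+1}^2)+\mathbb E\big[\|\Delta_t\|^2\mathbb 1\{z_t\in\mathcal B\}\big]\Big].
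$$
By (24) and (27), the last expectation is at most $C\tau_t^2(h^2\omega_t^2+s_{\rm g}^{-2}U_t^2)$. This gives (29).

*Case $\tau_t\le h$.* The hypothesis of the lemma gives $\omega_t\tau_t\le h\omega_t\le1/2$. The expression inside the expectation in (28) vanishes outside the event
$$
\mathcal A=\{z_t\in\mathcal B\}\cup\{z_{t+1}\in\mathcal B\}.
$$
By Taylor's theorem, its norm is at most $C\theta\|D_t\|^2/h$.

On $\mathcal A$, we have $\|z_t\|\le h+\|D_t\|$. Inserting this into (27) and absorbing the term $\omega_t\tau_t\|D_t\|$ gives
$$
\|D_t\|\le2\tau_t\big(\omega_t(\|V_t\|+h)+s_{\rm g}^{-1}+\|\xi_t\|\big).
$$
Apply both versions of (24), and apply (23) with $V=\xi_t$ and $Z\in\{z_t,z_{t+1}\}$. This yields
$$
\mathbb E[\|D_t\|^4\mathbb 1_{\mathcal A}]\le C\tau_t^4\big[h^4\omega_t^4+(1+s_{\rm g}^{-4})(U_t^2+U_{t+1}^2)\big].
$$
Jensen's inequality gives $\mathbb E\|R_t\|^2\le C\theta^2h^{-2}\mathbb E[\|D_t\|^4\mathbb 1_{\mathcal A}]$. Since $\tau_t^2/h^2=\pi_t\le1$ and $h\omega_t\le1$, (29) follows.

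**Step 3: The noise shifts.** Equations (25), (28) and (9) imply
$$
\delta_{t+1}-\delta_t=R_t-\pi_tq_t-\gamma_t\nabla\psi(z_t)n_t-\eta_t\big(\psi(z_t)+\nabla\varphi(z_t)\big). \tag{30}
$$
Put $Q_t=(R_t-\pi_tq_t)/\tau_t^2$ and define the $\mathcal F_t$-measurable vectors
$$
\begin{aligned}
\alpha_{i,t}&=\mathbb 1\{\gamma_t\ne0\}\,M_{ij}\delta_t,\qquad \beta_{i,t}=0\qquad(i\ne j),\\
\alpha_{j,t}&=\mathbb 1\{\gamma_t\ne0\}\big(M_{jj}\delta_t-\nabla\psi(z_t)n_t\big)+\gamma_ts_{\rm c}^2Q_t,\\
\beta_{j,t}&=-\mathbb 1\{\eta_t\ne0\}\big(q_t+\nabla\varphi(z_t+\delta_t)-\nabla\varphi(z_t)\big)-\eta_ts_{\rm g}^2Q_t .
\end{aligned}
$$
Run DGD on $f^+$ with noises $\epsilon_{{\rm c},i,t}+\alpha_{i,t}$ and $\epsilon_{{\rm g},i,t}+\beta_{i,t}$. We show by induction that agent $j$ is at $z_t+\delta_t$, while every other agent has its reference iterate and record. This holds at $t=0$.

Suppose it holds at time $t$. If $\gamma_t\ne0$, the signal received by agent $i\ne j$ changes by $w_{ij}\delta_t+M_{ij}\delta_t=0$. Its gradient signal is unchanged, and hence so is its next iterate.

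For agent $j$, the difference between the two runs at time $t+1$ is
$$
\delta_t-\gamma_tM_{jj}\delta_t-\eta_t\big(\delta_t+\nabla\varphi(z_t+\delta_t)\big)+\gamma_t\alpha_{j,t}-\eta_t\beta_{j,t}.
$$
After substituting the shifts, this becomes
$$
\delta_t+\tau_t^2Q_t-\gamma_t\nabla\psi(z_t)n_t-\eta_t\big(\psi(z_t)+\nabla\varphi(z_t)\big).
$$
By (30), it equals $\delta_{t+1}$, which completes the induction.

**Step 4: The cost of the shifts.** We use four estimates:

- $\sum_iM_{ij}^2\le\Lambda^2$.
- $\nabla\varphi$ is $C$-Lipschitz, by (10) and $\theta\le h$.
- $\mathbb E\|\nabla\psi(z_t)n_t\|^2\le C\Lambda^2\theta^2h^2$, by (22) and (24).
- $\pi_t^2/\tau_t^2\le\pi_t/h^2$.

Together with the first bound in (26), they give
$$
\mathbb E\Big[\frac{\|\boldsymbol\alpha_t\|^2}{s_{\rm c}^2}+\frac{\|\boldsymbol\beta_t\|^2}{s_{\rm g}^2}\Big]
\le C\Big[\theta^2h^2\omega_t^2+\frac{\mathbb E\|R_t\|^2}{\tau_t^2}+\frac{\pi_t\mathbb E\|q_t\|^2}{h^2}\Big]. \tag{31}
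$$
By (13), (26) and (29), the sum of (31) over $t<T$ is at most $C(1+s_{\rm g}^{-4})\theta^2\Omega$.

**Step 5: Change of measure.** Each shift depends only on earlier noises. The original noises can therefore be recovered recursively from the shifted ones, and both generate the same filtration. Given the past, the shifted noise at time $t$ is Gaussian with mean $(\boldsymbol\alpha_t,\boldsymbol\beta_t)$ and unchanged covariance. By the chain rule, the divergence of the shifted noise law from the original one is half the sum over $t$ of the left side of (31).

Consider the map that sends a noise sequence to the records of the agents $i\ne j$ under $f^+$. By Step 3, it sends the shifted law to $P_0$. It sends the original law to $P_+$. The data-processing inequality now gives (14). ∎

## Appendix D: Proof of Theorem 1

Set $\theta=2N\varepsilon/a$ and determine $h$ from (11). Both tend to zero with $\varepsilon$, so Lemmas 1 and 3 apply for sufficiently small $\varepsilon$. In the original units, the two optima are $\pm2\varepsilon e_2$.

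Take a schedule and output rules that satisfy (5) on both instances, and fix $i\ne j$. Agent $i$ has the same objective in both, so it applies the same function to its record. We use the standard two-point argument [24, Ch. 2].

Suppose that $\mathrm{KL}(P_0\|P_\pm)\le1/8$ for both signs. By Pinsker's inequality, each $P_\pm$ is within total variation distance $1/4$ of $P_0$. Hence $\int\min\{dP_+,dP_-\}\ge1/2$. Every point $x$ satisfies
$$
\|x-2\varepsilon e_2\|^2+\|x+2\varepsilon e_2\|^2\ge8\varepsilon^2.
$$
The two mean squared errors of $\hat x_i$ therefore sum to at least $4\varepsilon^2$, contradicting (5).

Thus the right side of (14) exceeds $1/8$. Its term $C(1+s_{\rm g}^{-4})\theta^2$ is at most $1/16$ for small $\varepsilon$. It follows that
$$
\sum_{t<T}\omega_t^2\ge\frac{\min\{1,s_{\rm g}\}^4}{C(\theta h)^2}.
$$

Next, $b_t\ge\frac12(b_{\rm c}\mathbb 1\{\gamma_t\ne0\}+b_{\rm g}\mathbb 1\{\eta_t\ne0\})$ and $s_{\rm g}^2/s_{\rm c}^2=\mathrm{GCR}$. Therefore
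$$
\sum_{t<T}b_t\ge\frac{\min\{1,s_{\rm g}\}^4}{C}\,\min\Big\{\frac{b_{\rm c}}{\Lambda^2},\,b_{\rm g}\mathrm{GCR}\Big\}\,\frac{s_{\rm c}^2}{(\theta h)^2}.
$$
Finally, our definitions give
$$
as_{\rm c}=\frac{\sigma_{\rm c}}{2\sqrt N},\qquad a^2=\frac{\rho^2\,\mathrm{DNR}}{4N\kappa^2},\qquad a\theta=2N\varepsilon,\qquad (ah)^p=\frac{2N\varepsilon\,\ell^{p-1}}{c_0}.
$$
Hence $s_{\rm c}^2/(\theta h)^2$ equals $\rho^2\mathsf T_p(\varepsilon)$ times a positive factor depending only on $p$, $\kappa$ and $N$. Since $s_{\rm g}=\sigma_{\rm g}/\zeta$, this proves (15). ∎

## Appendix E: Proof of Lemma 4

In this appendix, $\mathbf M$ stands for $\mathbf M\otimes\mathbf I_d$, and $\mathbf J$ is the orthogonal projector onto its kernel. Optimality of $x^\star$ means $\mathbf J\nabla f(\mathbf x^\star)=\mathbf 0$.

We first derive the fixed-point bound of [7]. Let $\mathbf b=\bar{\mathbf x}(r)-\mathbf x^\star$, $\mathbf b_\perp=(\mathbf I-\mathbf J)\mathbf b$ and $\mathbf g=\nabla f(\bar{\mathbf x}(r))-\nabla f(\mathbf x^\star)$. Stationarity of $\Gamma_r$ reads
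$$
\mathbf M\mathbf b/r+\mathbf g=-\nabla f(\mathbf x^\star).
$$
Applying $\mathbf J$ gives $\mathbf J\mathbf g=\mathbf 0$. Taking the inner product with $\mathbf b$ and using $\mathbf g^\top\mathbf b\ge0$ gives $\|\mathbf b_\perp\|\le r\zeta/\rho$. Also,
$$
\mu\|\mathbf b\|^2\le\mathbf g^\top\mathbf b=\mathbf g^\top\mathbf b_\perp\le L\|\mathbf b\|\|\mathbf b_\perp\|.
$$
Define $\mathbf w(s)=(\bar{\mathbf x}(\rho\ell s/\zeta)-\mathbf x^\star)/\ell$ and $\mathbf w(0)=\mathbf 0$. We have shown that $\|\mathbf w(s)\|\le\kappa s$. This proves the first assertion of the lemma, and (18) for $p=1$.

Now let $p\ge2$. Put $\mathbf K=\rho\mathbf M^\dagger$, $\mathbf g_0=\nabla f(\mathbf x^\star)/\zeta$ and $\nu=L\ell/\zeta$, where $\dagger$ denotes the pseudoinverse. Each has norm at most one. Define
$$
G(\mathbf w)=\frac{\nabla f(\mathbf x^\star+\ell\mathbf w)-\nabla f(\mathbf x^\star)}{L\ell}.
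$$
By (3) and the block structure of $f$, the maps $G,\nabla G,\dots,\nabla^{p-1}G$ are 1-Lipschitz. The symmetric matrix $\nabla G$ has spectrum in $[1/\kappa,1]$.

Split the stationarity equation along the kernel and the range of $\mathbf M$. For $s>0$, this shows that $\mathbf w(s)$ is the unique zero of
$$
H(\mathbf w,s)=(\mathbf I-\mathbf J)\mathbf w+\mathbf JG(\mathbf w)+s\mathbf K\big(\mathbf g_0+\nu G(\mathbf w)\big).
$$
Moreover, $H(\mathbf 0,0)=\mathbf 0$.

To bound the inverse Jacobian, suppose that $(\mathbf I-\mathbf J+\mathbf J\nabla G)\mathbf v=\mathbf v'$. Then
$$
(\mathbf I-\mathbf J)\mathbf v=(\mathbf I-\mathbf J)\mathbf v',\qquad
\mathbf J\nabla G\,\mathbf J\mathbf v=\mathbf J\mathbf v'-\mathbf J\nabla G(\mathbf I-\mathbf J)\mathbf v'.
$$
Thus $\|\mathbf J\mathbf v\|\le\sqrt2\kappa\|\mathbf v'\|$ and $\|\mathbf v\|\le2\kappa\|\mathbf v'\|$. The remaining part of $\partial_{\mathbf w}H$ has norm at most $s$. Hence $\|(\partial_{\mathbf w}H)^{-1}\|\le3\kappa$ for $0\le s\le1/(8\kappa)$.

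By the implicit function theorem and uniqueness, $\mathbf w$ is $C^{p-1}$ on this interval, with
$$
\mathbf w'=-(\partial_{\mathbf w}H)^{-1}\mathbf K\big(\mathbf g_0+\nu G(\mathbf w)\big).
$$
View the right side as a function of $(\mathbf w,s)$ on $\{\|\mathbf w\|\le1\}\times[0,1/(8\kappa)]$. It and its derivatives up to order $p-2$ are bounded and Lipschitz, with constants depending only on $p$ and $\kappa$. This follows from the bounds above, the product rule, and $\partial(\mathbf A^{-1})=-\mathbf A^{-1}(\partial\mathbf A)\mathbf A^{-1}$.

Differentiating the equation $p-2$ times shows that $\mathbf w^{(p-1)}$ is $K_1$-Lipschitz, for some $K_1$ depending only on $p$ and $\kappa$. The $p$th forward difference of $\mathbf w$ at zero, with step $s$, therefore has norm at most $K_1s^p$. Since $\mathbf w(0)=\mathbf 0$ and the weights in (18) sum to one, this is (18). ∎

## Appendix F: Proof of Theorem 2

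Choose $s=(\varepsilon/(2K_1\ell))^{1/p}$ and $r=\rho\ell s/\zeta$. For sufficiently small $\varepsilon\le\ell$, Lemma 4 applies and bounds the extrapolation bias by $\varepsilon/2$. Put $\sigma=\sigma_{\rm g}+\sigma_{\rm c}/r$.

Each $\Gamma_{kr}$ is $\mu$-strongly convex and $(L+2/r)$-smooth. Since $\eta\le1/(L+2/r)$, its gradient step contracts distances by the factor $1-\eta\mu$. Let $E_t$ be the root mean squared distance to $\bar{\mathbf x}(kr)$ after $t$ iterations of stage $k$. Assumption 3 and Minkowski's inequality give
$$
E_{t+1}^2\le(1-\eta\mu)^2E_t^2+\eta^2\sigma^2.
$$
With (16), this becomes $(t+t_0+1)^2E_{t+1}^2\le(t+t_0)^2E_t^2+\sigma^2/\mu^2$. Summing yields
$$
E_{T_0}\le\frac{t_0E_0}{T_0}+\frac{\sigma}{\mu\sqrt{T_0}}.
$$

Set $\varepsilon'=2^{-p-1}\varepsilon$, $D=\overline E_0+3\ell$ and
$$
T_0=\Big\lceil\max\Big\{\frac{2t_0D}{\varepsilon'},\ \frac{4\sigma^2}{(\mu\varepsilon')^2}\Big\}\Big\rceil .
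$$
A stage that starts with $E_0\le D$ then ends with $E_{T_0}\le\varepsilon'$. By Lemma 4, the first stage starts with $E_0\le\overline E_0+\ell\le D$. By induction, each later stage starts with $E_0\le\varepsilon'+2\ell\le D$. Minkowski's inequality now bounds the RMSE of (17) by
$$
(2^p-1)\varepsilon'+\varepsilon/2\le\varepsilon.
$$

As $\varepsilon\to0$, the first term in the maximum defining $T_0$ is $\mathcal O(\varepsilon^{-1-1/p})$. The second dominates it and is asymptotic to
$$
\frac{4\sigma_{\rm c}^2\zeta^2}{(\mu\rho\ell s\varepsilon')^2}.
$$
Since $\zeta^2/(\mu\rho)^2\le\mathrm{DNR}$, this is at most $\mathsf T_p(\varepsilon)$ times a constant depending only on $p$ and $\kappa$. The budget is $pT_0b_{\rm dgd}$, which proves (19). ∎
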